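# Dimension-independent Watermark Certificates via Kernel Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Mollifier smoothing (Ren et al., 2023) certifies neural network watermarks against $l_p$-norm removal attacks ($1\le p\le\infty$), with a Lipschitz constant and a certified radius that do not involve the parameter dimension. The original proof differentiates the $l_p$-norm and needs a separate argument for $p=\infty$. This paper proves both guarantees in a few lines. We subtract from one translate of the kernel a multiple of another, and the triangle inequality shows that the remainder is nonnegative. Used at the midpoint of the attack, this gives the Lipschitz constant. Used at its endpoint, it gives the radius. The proof applies to every norm, relies on no cited result, and at least doubles the original radius. Its bounds are attained for $p=1$ and $p=\infty$ in every dimension.

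## 1. Introduction

A backdoor watermark lets the owner of a neural network recognize it by its predictions on a secret trigger set (Adi et al., 2018). An adversary may try to erase those predictions by changing the parameters. Bansal et al. (2022) used Gaussian randomized smoothing (Cohen et al., 2019) to certify that small $l_2$ changes cannot succeed. For $p>2$, however, the Gaussian $l_p$ radius shrinks as the dimension $d$ grows (Kumar et al., 2020).

Ren et al. (2023) smooth instead with a kernel proportional to $e^{-\|u\|_p/\sigma}$. Their main result has two parts. Smoothing a function bounded by $M$ produces an $M/\sigma$-Lipschitz function (their Theorem 4), and consequently the prediction is certified within a dimension-independent radius (their Theorem 5). The proof develops Fréchet and Gateaux derivatives of norms and integrates them along the attack. A much shorter proof can be assembled from differential privacy, by bounding the ratio of two translates of the kernel (Hardt & Talwar, 2010) and converting that bound into one on total variation (Kairouz et al., 2015).

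This paper keeps the ratio bound, which is just the triangle inequality, and removes the conversion. The kernels centred at the original and the attacked parameters both lie above the same multiple of the kernel centred halfway between them. This common part cancels, and the two remainders are nonnegative with known mass.

The contribution is the argument. The sharper constants that it produces are already known for Laplace noise, as Section 6 explains.

## 2. Background and Problem Statement

### 2.1. Mollifier Smoothing

Fix $\sigma>0$ and any norm $\|\cdot\|$ on $\mathbb R^d$. For a bounded measurable base classifier $f:\mathbb R^d\to\mathbb R^k$, define the kernel and the smooth classifier by

$$\psi_\sigma(u)=K_\sigma e^{-\|u\|/\sigma},\qquad g(w)=\int_{\mathbb R^d}f(u)\,\psi_\sigma(w-u)\,du, \tag{1}$$

where $K_\sigma$ makes $\int\psi_\sigma=1$. Such a constant exists because every norm dominates a positive multiple of the $l_1$-norm. The choice $\|\cdot\|=\|\cdot\|_p$ gives Eqs. (6)–(7) of Ren et al. (2023).

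We write $|\cdot|$ for any fixed norm on the output space $\mathbb R^k$, and for the absolute value when $k=1$.

### 2.2. Certified Watermarks

For a fixed trigger sample, $f_c(w)\in[0,1]$ is the score of class $c$ under parameters $w$. The smooth classifier predicts a class $A$ that maximizes $g_c(w)$, with ties broken by a fixed rule. Put

$$p_A=g_A(w),\qquad p_B=\max_{c\ne A}g_c(w). \tag{2}$$

The problem is to prove the following two statements for every $d$ and every $1\le p\le\infty$.

- **Lipschitz constant.** If $|f|\le M$, then $|g(w+\delta)-g(w)|\le M\sigma^{-1}\|\delta\|_p$.
- **Certified radius.** If $\|\delta\|_p\le \frac{p_A-p_B}{2}\sigma$, then $g$ predicts the same class at $w+\delta$ as at $w$.

The printed Theorem 5 of Ren et al. attributes $p_A$ and $p_B$ to $f$, and writes its conclusion as $g(w+\delta)=g(w)$. Their proof uses the smoothed scores (2) and establishes equality of predicted classes. We follow that reading. With unsmoothed scores the statement would be false (Appendix A.2).

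## 3. Kernel Subtraction for Certified Watermarks

The difference of two distinct translates of $\psi_\sigma$ changes sign, so the integral of its absolute value has to be estimated. The idea of this paper is to scale one translate down until the difference is nonnegative. The integral is then known exactly.

The analysis has three steps. Lemma 1 records the effect of this subtraction on $g$. Theorem 1 applies it at the midpoint $w+\delta/2$ to obtain the Lipschitz constant. Theorem 2 applies it at the endpoint $w+\delta$ to obtain the certified radius.

**Lemma 1.** *[Kernel Subtraction] Let $|f|\le M$, let $x,y\in\mathbb R^d$, and put $\lambda=e^{-\|x-y\|/\sigma}$. Then*

$$|g(x)-\lambda g(y)|\le M(1-\lambda). \tag{3}$$

Since $w$ and $w+\delta$ are equally far from their midpoint, the lemma places $g(w)$ and $g(w+\delta)$ in one ball. The next theorem reads off the diameter of that ball.

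**Theorem 1.** *If $|f|\le M$, then for all $w,\delta\in\mathbb R^d$,*

$$|g(w+\delta)-g(w)|\le 2M\left(1-e^{-\|\delta\|/(2\sigma)}\right)\le M\sigma^{-1}\|\delta\|. \tag{4}$$

For the radius, we use the lemma on the margin between two classes.

**Theorem 2.** *Let $f$ take values in $[0,1]^k$ with $k\ge2$, and let $A,p_A,p_B$ be as in (2). If $g_c(w+\delta)\ge g_A(w+\delta)$ for some $c\ne A$, then*

$$p_A-p_B\le 1-e^{-\|\delta\|/\sigma}\le\sigma^{-1}\|\delta\|. \tag{5}$$

*In particular, the prediction is unchanged whenever $\|\delta\|\le\frac{p_A-p_B}{2}\sigma$.*

The complete proofs are in Appendix A.1.

Taking $\|\cdot\|=\|\cdot\|_p$ gives both statements of Section 2.2. In fact, (5) certifies the open ball of radius

$$R=-\sigma\log(1-p_A+p_B)\ \ge\ (p_A-p_B)\,\sigma, \tag{6}$$

which is at least twice the radius of Ren et al.

## 4. Tightness of Kernel Subtraction

The following theorem shows that no better bounds in terms of the same quantities can hold for all $p$. It is not used to prove Theorems 1 and 2.

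**Theorem 3.** *Let $d\ge1$ and $\|\cdot\|=\|\cdot\|_p$ with $p\in\{1,\infty\}$.*

- *For all $M,t>0$, the first inequality in (4) is an equality for some scalar $f$ with $|f|\le M$, some $w$, and some $\delta$ of norm $t$.*
- *For every $\Delta\in(0,1)$, there are a two-class $f$ and a point $w$ with $p_A-p_B=\Delta$ at which attacks of every size greater than $R$ can change the prediction.*

Letting $t\to0$ shows that the constant $M/\sigma$ is also optimal for these two norms.

## 5. Comparative Evaluation

**Baselines.** Table 1 lists what each route to the Lipschitz bound needs beyond the triangle inequality and the elementary properties of integrals. Here $t=\|\delta\|/\sigma$.

Table 1: Proofs of the Lipschitz bound

| Route | Further ingredients | Bound |
|---|---|---|
| Ren et al. (2023) | Derivatives of norms, integration along a path, Fubini's theorem, exceptional sets for $p=\infty$ | $Mt$ |
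| Privacy to total variation | Conversion of a ratio bound into an $L^1$ bound, then $\tanh s\le s$ | $2M\tanh(t/2)$ |
| Group privacy | Trade-off functions, subdivision of the attack, passage to a limit | $2M(1-e^{-t/2})$ |
| Kernel subtraction | $1-e^{-s}\le s$ | $2M(1-e^{-t/2})$ |

**Closest baseline.** The second route is the shortest that we know how to assemble from earlier work, so we give it in its most economical form. Let $a(u)=\psi_\sigma(w+\delta-u)$ and $b(u)=\psi_\sigma(w-u)$. The triangle inequality gives $e^{-t}\le a/b\le e^t$. One converts this into

$$|a-b|=(a+b)\tanh\left(\tfrac12|\log(a/b)|\right)\le(a+b)\tanh(t/2), \tag{7}$$

integrates, and bounds the hyperbolic tangent.

This route is already short, and the saving over it is one step. Kernel subtraction has no counterpart of (7), because the differences of kernels that it integrates are nonnegative. That step is also where sharpness is lost. For $t>0$ and $\lambda=e^{-t/2}$,

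$$\tanh(t/2)=(1-\lambda)\,\frac{1+\lambda}{1+\lambda^2}>1-\lambda .$$

## 6. Related Work

**Differential Privacy.** The kernel (1) is the density of the $K$-norm mechanism of Hardt & Talwar (2010), and the pointwise comparison that starts the proof of Lemma 1 is their privacy bound. The total variation bound $\tanh(\varepsilon/2)$ for $\varepsilon$-private mechanisms follows from Kairouz et al. (2015). Ghazi & Issa (2023) record it alongside the exact value $1-e^{-\varepsilon/2}$ for Laplace noise.

Dong et al. (2022) show that group privacy tends to the Laplace trade-off function. Applied to finer and finer subdivisions of the attack, this yields the sharp bound in (4), and it is the third route in Table 1. Awan & Dong (2022) determine the exact trade-off functions of the $l_1$ and $l_\infty$ mechanisms. Theorem 3 is a consequence of their results, which we verify directly using their extremal directions.

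**Certified Defenses.** Earlier certificates for these kernels come from two kinds of argument.

(1) *Likelihood ratios.* Lécuyer et al. (2019) first derived robustness from privacy. Their Proposition 1, combined with the bound of Hardt and Talwar, gives the radius $\frac\sigma2\log(p_A/p_B)$ by a short argument. This already implies the radius of Ren et al., and it can exceed (6) because it uses more than the gap $p_A-p_B$. The radius (6) appears for Laplace noise and $l_1$ attacks in Teng et al. (2019). Zheng et al. (2020) certify the $l_\infty$ kernel through Rényi divergences.

(2) *Derivatives.* Yang et al. (2020) bound the effect of an infinitesimal shift and then integrate, for many kernels including exponential ones. The proof of Ren et al. (2023) is of this kind.

**Common Components.** Splitting a shared part off several probability measures is the classical minorization idea associated with Doeblin and Nummelin (1978). It also underlies the privacy blanket of Balle et al. (2019) and the clone decomposition of Feldman et al. (2021). Lemma 1 is an instance of it. The step specific to this paper is to take the midpoint kernel as the shared part. We are not aware of an earlier proof of these guarantees that does so.

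## 7. Conclusions

We have reproved the dimension-independent guarantees of mollifier smoothing from one inequality. First, the triangle inequality makes a weighted difference of two kernels nonnegative. Second, centring the subtracted kernel at the midpoint or the endpoint of the attack gives the Lipschitz constant or the certified radius. Finally, the resulting bounds hold for every norm and are exact for $l_1$ and $l_\infty$.

## A. Appendix

### A.1. Proof of Theorems

**Lemma 1.** *If $|f|\le M$ and $\lambda=e^{-\|x-y\|/\sigma}$, then $|g(x)-\lambda g(y)|\le M(1-\lambda)$.*

*Proof.* Since $\|x-u\|\le\|x-y\|+\|y-u\|$, the function

$$\rho(u)=\psi_\sigma(x-u)-\lambda\,\psi_\sigma(y-u)$$

is nonnegative. Its integral is $1-\lambda$. Hence $|g(x)-\lambda g(y)|=\left|\int f\rho\right|\le M(1-\lambda)$. ∎

**Theorem 1.** *If $|f|\le M$, then $|g(w+\delta)-g(w)|\le 2M(1-e^{-\|\delta\|/(2\sigma)})\le M\sigma^{-1}\|\delta\|$.*

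*Proof.* Put $\lambda=e^{-\|\delta\|/(2\sigma)}$. By Lemma 1, both $g(w)$ and $g(w+\delta)$ lie within $M(1-\lambda)$ of $\lambda g(w+\delta/2)$. They therefore lie within $2M(1-\lambda)$ of each other. The second inequality follows from $1-e^{-s}\le s$. ∎

**Theorem 2.** *Let $f$ take values in $[0,1]^k$. If $g_c(w+\delta)\ge g_A(w+\delta)$ for some $c\neq A$, then $p_A-p_B\le1-e^{-\|\delta\|/\sigma}\le\sigma^{-1}\|\delta\|$. In particular, the prediction is unchanged whenever $\|\delta\|\le\frac{p_A-p_B}{2}\sigma$.*

*Proof.* The margin $h=g_A-g_c$ is the smoothing of $f_A-f_c$, and $|f_A-f_c|\le1$. Since $h(w+\delta)\le0$, Lemma 1 with $\lambda=e^{-\|\delta\|/\sigma}$ gives

$$p_A-p_B\le h(w)\le h(w)-\lambda h(w+\delta)\le1-\lambda\le\sigma^{-1}\|\delta\|.$$

This is impossible when $0<\|\delta\|\le\frac{p_A-p_B}{2}\sigma$, and $\delta=0$ changes nothing. ∎

This completes the proof of the main result. The remaining proof concerns only tightness.

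**Theorem 3.** *For $p\in\{1,\infty\}$ and every $d$, the first bound in (4) is attained at every attack size, and the radius (6) is exact for some classifier at every gap $\Delta\in(0,1)$.*

*Proof.* Define a unit vector $v$ and two functions $s,b$ as follows.

- If $p=1$, let $v=(1,0,\dots,0)$, $s(u)=u_1$, and $b(u)=\sum_{i\ge2}|u_i|$.
- If $p=\infty$, let $v=(1,\dots,1)$, $s(u)=\frac12(\max_iu_i+\min_iu_i)$, and $b(u)=\frac12(\max_iu_i-\min_iu_i)$.

In both cases, for all $u\in\mathbb R^d$ and $t\in\mathbb R$,

$$\|u\|_p=|s(u)|+b(u),\qquad s(u+tv)=s(u)+t,\qquad b(u+tv)=b(u).$$

Let $Z$ have density $\psi_\sigma$. On each line parallel to $v$, the function $s$ is an affine coordinate and $\psi_\sigma$ is proportional to $e^{-|s|/\sigma}$. Integrating first along these lines shows that $s(Z)$ has the Laplace density $e^{-|s|/\sigma}/(2\sigma)$. Because $\psi_\sigma$ is even, the smoothing of $\operatorname{sign}s$ at the point $tv$ equals

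$$\mathbb E\,\operatorname{sign}\big(t+s(Z)\big)=\operatorname{sign}(t)\left(1-e^{-|t|/\sigma}\right). \tag{8}$$

For the first claim, take $f=M\operatorname{sign}s$, $w=-tv/2$, and $\delta=tv$ with $t>0$. By (8), $g(w+\delta)-g(w)=2M(1-e^{-t/(2\sigma)})$.

For the second claim, take $f_A=(1+\operatorname{sign}s)/2$, $f_B=1-f_A$, and $w=Rv$ with $R=-\sigma\log(1-\Delta)$. By (8), the margin $g_A-g_B$ equals $\Delta$ at $w$ and is negative at $w-rv$ for every $r>R$. ∎

### A.2. Limitations

**Unsmoothed scores.** The scores in Theorem 2 cannot be replaced by those of $f$ at $w$. Let $d=1$ with the usual norm, let $f_A$ be the indicator of $\{0\}\cup(\sigma/4,\infty)$, and let $f_B=1-f_A$. The unsmoothed gap at $w=0$ is $1$, which would certify the radius $\sigma/2$. However,

$$g_A(0)=\tfrac12e^{-1/4}<\tfrac12<1-\tfrac12e^{-1/4}=g_A(\sigma/2),$$

so the prediction changes within that radius.

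**Size of the noise.** As in Ren et al. (2023), the bounds are dimension-independent at fixed $\sigma$. The noise itself grows with $d$. For example, $\mathbb E\|Z\|_\infty=d\sigma$ for the $l_\infty$ kernel (Zheng et al., 2020). The theorems do not assert that a trained network retains a large gap $p_A-p_B$ under such noise.

**Approximation.** Ren et al. also propose a computational approximation for a different, compactly supported kernel (their Theorem 6). It plays no part in their Lipschitz constant or certified radius and is not treated here.
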